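# A Short Completeness Proof for Guaranteed Bounds in Universal Probabilistic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner, Ong and Zaiser bound the posterior of a recursive, higher-order probabilistic program by running it on intervals instead of samples. Their main theorem says that these bounds, which are always sound, can be made arbitrarily tight under two assumptions. We give a short, self-contained proof of this theorem at full strength. The required interval traces can be named directly: they are the maximal dyadic cubes on which the interval run decides the query and determines the weight to within $\epsilon$. Since their volumes sum to one, the two bounds differ by at most $\epsilon$. The proof needs no Riemann sums and no decomposition of the denotation into program paths.

## 1 Introduction

A probabilistic program draws random numbers, weights its execution by the likelihood of some data, and returns a value. Its unnormalised posterior is an integral over all sequences of draws. With recursion, these sequences can be arbitrarily long, and the integrand can be unbounded and discontinuous.

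Beutner, Ong and Zaiser [2] enclose this integral by running the program in interval arithmetic on *interval traces*, that is, boxes of draws. The boxes have to be chosen with care, even for very small programs.

**Example 1.1 (Diagonal).** Consider the program
$$\mathsf{let}\ x=\mathsf{sample}\ \mathsf{in}\ \mathsf{let}\ y=\mathsf{sample}\ \mathsf{in}\ \mathsf{if}(x-y,\ \mathsf{score}(x),\ 0).$$
It has weight $x$ when $x\le y$, and weight $1$ otherwise. On a square that straddles the diagonal, the interval run cannot choose a branch and reports the weight $[0,\infty]$. Every uniform grid therefore gives the upper bound $\infty$ for the total weight.

Instead, start with the unit square. Keep a square if its run determines the weight to within $\epsilon$, and otherwise cut it into four and repeat. The squares kept cover every point off the diagonal. Each contributes an error of at most $\epsilon$ times its area, so the total error is at most $\epsilon$.

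We show that this argument proves the general theorem.

### 1.1 Guaranteed Bounds

The interval semantics is *sound*: non-overlapping interval traces give a lower bound, and interval traces covering almost all draws give an upper bound. The harder result is *completeness* [2, Thm. 4.3], which says that one countable set of interval traces brings both bounds within $\epsilon$ of the truth.

The original proof [2, App. C.4] first writes the denotation as a sum of integrals over symbolic paths. It fills the domain of each path with boxes, intersects them with boxes for the return value, and removes overlaps. It then subdivides to make interval evaluation exact, again to make Riemann sums accurate, and once more, using uniform continuity, to control products of scores. The error is distributed over the boxes by two nested summable families.

### 1.2 Contributions

Our proof replaces this construction by a single stopping rule, justified by two observations.

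- **Precision can be checked one run at a time.** Almost every terminating run can be replayed on all small enough boxes around its trace. A run is finite, so only finitely many expressions are involved, and continuity at one point controls the weight.
- **One tolerance serves all boxes.** The volumes sum to one across all paths and dimensions. Local errors of at most $\epsilon$ therefore average to at most $\epsilon$.

The path decomposition, the intersection and disjointification of families of boxes, Riemann integration, uniform continuity and both error budgets all disappear. We retain from [2] the classical fact that interval evaluation of continuous expressions is exact when no variable is repeated.

### 1.3 Scope and Limitations

The semantics and the theorems are due to [2]; our contribution is the proof of completeness. We use no result of [2], and so also include the short soundness proof. Beyond elementary analysis and measure theory, we rely only on the measurability result needed to define the denotation. Weights may be unbounded and the denotation may be infinite. Like the original, the proof gives no rate of convergence.

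## 2 Background

### 2.1 Notation

We write $[\psi]$ for $1$ if $\psi$ holds and $0$ otherwise, and set $0\cdot\infty=0$. The set of *traces* is $\mathbb T=\bigcup_{n\ge0}[0,1]^n$. It carries the sum $\mu_{\mathbb T}$ of the Lebesgue measures, where the empty trace $\langle\rangle$ has mass $1$. The set of *infinite traces* $\mathbb T_\infty=[0,1]^{\mathbb N}$ carries the product probability measure $\mu_\infty$.

### 2.2 Statistical PCF (SPCF)

Fix a set $\mathcal F$ of measurable *primitives* $f:\mathbb R^k\to\mathbb R$, of arities $k\ge0$. SPCF is the simply typed language with ground type $\mathbf R$ and the following values, terms and evaluation contexts:
$$
\begin{aligned}
V&::=x\mid\underline r\mid\lambda x.M\mid\mu^\varphi_x.M\\
M,N&::=V\mid MN\mid\mathsf{if}(M,N,N')\mid f(M_1,\dots,M_k)\mid\mathsf{sample}\mid\mathsf{score}(M)\\
E&::=[\cdot]\mid EM\mid VE\mid\mathsf{if}(E,N,N')\mid f(\vec V,E,\vec M)\mid\mathsf{score}(E).
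\end{aligned}
$$
Here $\underline r$ is a real literal and $\mu^\varphi_x.M$ is a recursive function. A *program* is a closed term $P$ of type $\mathbf R$.

### 2.3 Trace Semantics

A configuration $(M,\boldsymbol s,w)$ consists of a term, a trace and a weight. The reduction $\to$ applies the following rules inside evaluation contexts.

| Redex | Result | Condition or effect |
|---|---|---|
| $(\lambda x.M)V$ | $M[V/x]$ | |
| $(\mu^\varphi_x.M)V$ | $M[V/x,(\mu^\varphi_x.M)/\varphi]$ | |
| $f(\underline{r_1},\dots,\underline{r_k})$ | $\underline{f(r_1,\dots,r_k)}$ | |
| $\mathsf{sample}$ | $\underline r$ | removes the first entry $r$ of the trace |
| $\mathsf{if}(\underline r,N,N')$ | $N$ | $r\le0$ |
| $\mathsf{if}(\underline r,N,N')$ | $N'$ | $r>0$ |
| $\mathsf{score}(\underline r)$ | $\underline r$ | $r\ge0$; multiplies the weight by $r$ |

A trace $\boldsymbol s$ is *terminating* if $(P,\boldsymbol s,1)\to^*(\underline r,\langle\rangle,w)$ for some $r$ and $w$. We then put $\mathsf{val}_P(\boldsymbol s)=r$ and $\mathsf{wt}_P(\boldsymbol s)=w$. On other traces the value is undefined and the weight is $0$. Reduction is deterministic and a terminating run consumes its whole trace, so
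$$\text{no terminating trace is a proper prefix of another.}\tag{1}$$

The functions $\mathsf{val}_P$ and $\mathsf{wt}_P$ are measurable [4, Lem. 9]. The *denotation* of $P$ assigns to a Borel set $U\subseteq\mathbb R$ the number
$$[\![P]\!](U)=\int_{\mathbb T}\mathsf{wt}_P(\boldsymbol s)\,[\mathsf{val}_P(\boldsymbol s)\in U]\;\mu_{\mathbb T}(\mathrm d\boldsymbol s)\ \in[0,\infty].$$
The program is *almost surely terminating* if its terminating traces have $\mu_{\mathbb T}$-measure $1$.

## 3 Interval Trace Semantics

This section recalls the definitions of [2, §3].

### 3.1 Interval Arithmetic

An *interval* is a nonempty closed set $[a,b]=\{x\in\mathbb R\mid a\le x\le b\}$, where $a=-\infty$ and $b=\infty$ are allowed. The set of intervals is $\mathbb I$, and a *box* is a finite product of intervals. A function $f:\mathbb R^k\to\mathbb R$ lifts to
$$f^{\mathbb I}(I_1,\dots,I_k)=[\inf F,\sup F],\qquad F=f(I_1\times\dots\times I_k).$$

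### 3.2 Interval Traces and Interval SPCF

An *interval trace* $\boldsymbol t=\langle I_1,\dots,I_n\rangle$ is a finite sequence of subintervals of $[0,1]$. We identify it with the box $I_1\times\dots\times I_n\subseteq\mathbb T$ and write $\operatorname{vol}(\boldsymbol t)$ for its volume.

In the interval reduction $\to_{\mathbb I}$, all literals, trace entries and weights are intervals, and a literal $\underline r$ of $P$ is read as $[r,r]$. The rules are those of Section 2.3, with three changes:

- a primitive $f$ is evaluated by $f^{\mathbb I}$;
- a guard $[a,b]$ selects the first branch if $b\le0$, selects the second if $a>0$, and is otherwise stuck;
- $\mathsf{score}([a,b])$ requires $a\ge0$ and changes the weight $W$ to $W\times^{\mathbb I}[a,b]$.

We call $\boldsymbol t$ *terminating* if $(P,\boldsymbol t,[1,1])\to_{\mathbb I}^*(\underline K,\langle\rangle,W)$ for some intervals $K$ and $W$. We then put $\mathsf{val}^{\mathbb I}_P(\boldsymbol t)=K$ and $\mathsf{wt}^{\mathbb I}_P(\boldsymbol t)=W$. For all other $\boldsymbol t$, these are $[-\infty,\infty]$ and $[0,\infty]$ respectively.

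**Lemma 3.1.** *If $\boldsymbol t$ is terminating, then every $\boldsymbol s\in\boldsymbol t$ is terminating, with $\mathsf{val}_P(\boldsymbol s)\in\mathsf{val}^{\mathbb I}_P(\boldsymbol t)$ and $\mathsf{wt}_P(\boldsymbol s)\in\mathsf{wt}^{\mathbb I}_P(\boldsymbol t)$.*

*Proof.* Say that a concrete configuration refines an interval configuration if it arises by replacing each occurrence of an interval by one of its members. An interval step is matched by a concrete step from any refinement, and the results are again related. Indeed, substitution preserves refinement, $f^{\mathbb I}$ and $\times^{\mathbb I}$ contain the concrete results, and each side condition on an interval holds for all its members. Apply this along the run on $\boldsymbol t$. ∎

### 3.3 Bounds from Interval Traces

Intervals $[a,b]$ and $[c,d]$ are *almost disjoint* if $b\le c$ or $d\le a$. Two interval traces, possibly of different lengths, are *compatible* if their entries are almost disjoint at some position present in both. A countable set $\mathcal T$ of interval traces is *compatible* if any two distinct members are. It is *exhaustive* if the cylinders $\mathit{cover}(\boldsymbol t)=\boldsymbol t\times\mathbb T_\infty$, for $\boldsymbol t\in\mathcal T$, cover almost all of $\mathbb T_\infty$.

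The cylinder of $\boldsymbol t$ has measure $\operatorname{vol}(\boldsymbol t)$, and the cylinders of compatible traces meet in a null set. For compatible $\mathcal T$ we therefore have
$$\sum_{\boldsymbol t\in\mathcal T}\operatorname{vol}(\boldsymbol t)=\mu_\infty\Big(\bigcup_{\boldsymbol t\in\mathcal T}\mathit{cover}(\boldsymbol t)\Big)\le1.\tag{2}$$

For a Borel set $U$, let
$$
\ell_U(\boldsymbol t)=\min\mathsf{wt}^{\mathbb I}_P(\boldsymbol t)\cdot[\mathsf{val}^{\mathbb I}_P(\boldsymbol t)\subseteq U],\qquad
u_U(\boldsymbol t)=\sup\mathsf{wt}^{\mathbb I}_P(\boldsymbol t)\cdot[\mathsf{val}^{\mathbb I}_P(\boldsymbol t)\cap U\ne\emptyset].
$$
The two bounds are
$$
\mathsf{lowerBd}^{\mathcal T}_P(U)=\sum_{\boldsymbol t\in\mathcal T}\operatorname{vol}(\boldsymbol t)\,\ell_U(\boldsymbol t),\qquad
\mathsf{upperBd}^{\mathcal T}_P(U)=\sum_{\boldsymbol t\in\mathcal T}\operatorname{vol}(\boldsymbol t)\,u_U(\boldsymbol t).
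$$

## 4 Soundness and Completeness

### 4.1 Soundness

The infinite-trace argument that [2] uses for upper bounds handles both bounds at once.

**Theorem 4.1 (Soundness).** *Let $P$ be a program and $\mathcal T$ a countable set of interval traces. If $\mathcal T$ is compatible, then $\mathsf{lowerBd}^{\mathcal T}_P\le[\![P]\!]$. If $\mathcal T$ is exhaustive, then $[\![P]\!]\le\mathsf{upperBd}^{\mathcal T}_P$.*

*Proof.* Fix a Borel set $U$, which we may assume nonempty. For $\omega\in\mathbb T_\infty$, let $g(\omega)$ be the sum of $\mathsf{wt}_P(\boldsymbol s)[\mathsf{val}_P(\boldsymbol s)\in U]$ over the finite prefixes $\boldsymbol s$ of $\omega$. Termwise integration gives $\int g\,\mathrm d\mu_\infty=[\![P]\!](U)$.

On $\mathit{cover}(\boldsymbol t)$ we have $\ell_U(\boldsymbol t)\le g\le u_U(\boldsymbol t)$. For terminating $\boldsymbol t$ this follows from Lemma 3.1 and (1), and otherwise it reads $0\le g\le\infty$. Hence, almost everywhere, $\sum_{\boldsymbol t}\ell_U(\boldsymbol t)\mathbf 1_{\mathit{cover}(\boldsymbol t)}\le g$ if $\mathcal T$ is compatible, and $g\le\sum_{\boldsymbol t}u_U(\boldsymbol t)\mathbf 1_{\mathit{cover}(\boldsymbol t)}$ if $\mathcal T$ is exhaustive. Integrating gives both claims. ∎

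### 4.2 Completeness

We first state the two hypotheses of [2, §4.2 and App. C.3].

**Assumption 1: use of sampled values.** *Expressions* are given by $e::=\alpha_i\mid r\mid f(e_1,\dots,e_k)$. An expression is *single-use* if no variable $\alpha_i$ occurs in it twice.

Label each literal in a run with the expression that computed it. A literal $\underline r$ of $P$ has label $r$, and the $i$-th sample has label $\alpha_i$. Applying $f$ to literals labelled $e_1,\dots,e_k$ gives the label $f(e_1,\dots,e_k)$. The other rules copy labels. A terminating run *records* the labels of its guards, of its score arguments and of its result.

We assume that *every recorded expression is single-use*. In [2] this is required along all symbolic paths, which include the path followed by any terminating run.

**Assumption 2: primitive functions.** A function $f:\mathbb R^k\to\mathbb R$ is

- *boxwise continuous* if $\mathbb R^k$ is a countable union of pairwise almost disjoint boxes $B$ such that each restriction $f|_B$ is continuous;
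- *interval separable* if, for each $J\in\mathbb I$, the set $f^{-1}(J)$ is the union of countably many boxes and a null set.

We assume that *all primitives have both properties, and that $\mathcal F$ contains the constants and is closed under composition*. The requirement on constants is stated in [2, App. C.3]. As in [2, App. C.4], composition means substituting primitives for some arguments of a primitive, on disjoint variables.

A single-use expression in $\alpha_1,\dots,\alpha_n$ thus denotes either a coordinate projection or, up to reordered and unused arguments, a primitive. In either case it is boxwise continuous and interval separable as a function on $\mathbb R^n$.

**The completeness theorem.** The following is [2, Thm. 4.3].

**Theorem 4.2 (Completeness).** *Let $P$ be an almost surely terminating program satisfying Assumptions 1 and 2. For every $I\in\mathbb I$ and $\epsilon>0$, some countable, compatible and exhaustive set $\mathcal T$ of interval traces satisfies*
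$$\mathsf{upperBd}^{\mathcal T}_P(I)-\epsilon\ \le\ [\![P]\!](I)\ \le\ \mathsf{lowerBd}^{\mathcal T}_P(I)+\epsilon.$$

### 4.3 Completeness Proof

Fix $P$, $I$ and $\epsilon$. For an expression $e$ in $\alpha_1,\dots,\alpha_n$, write $e(\boldsymbol s)$ for its value at $\boldsymbol s\in[0,1]^n$. For an interval trace $\boldsymbol t\subseteq[0,1]^n$, write $e(\boldsymbol t)$ for the image of $\boldsymbol t$, and $e^{\mathbb I}(\boldsymbol t)$ for the result of evaluating $e$ in interval arithmetic. By induction on $e$, we have $e(\boldsymbol t)\subseteq e^{\mathbb I}(\boldsymbol t)$.

An interval *decides* $J$ if it is contained in $J$ or disjoint from $J$. By "for small $\boldsymbol t\ni\boldsymbol s$" we mean for all interval traces of sufficiently small diameter that contain $\boldsymbol s$. We call $e$ **sharp at** $\boldsymbol s$ if

- **(a)** both endpoints of $e^{\mathbb I}(\boldsymbol t)$ tend to $e(\boldsymbol s)$ as the diameter of $\boldsymbol t\ni\boldsymbol s$ tends to $0$, and
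- **(b)** for small $\boldsymbol t\ni\boldsymbol s$, the interval $e^{\mathbb I}(\boldsymbol t)$ decides each of $[-\infty,0]$, $[0,\infty]$ and $I$.

Lemma 4.3 below shows that single-use expressions are sharp almost everywhere.

*Proof of Theorem 4.2.* Call an interval trace $\boldsymbol t$ **good** if $\mathsf{val}^{\mathbb I}_P(\boldsymbol t)$ decides $I$ and $\mathsf{wt}^{\mathbb I}_P(\boldsymbol t)$ has width at most $\epsilon$. A good trace is terminating, since its weight is not $[0,\infty]$. A *dyadic cube* is an interval trace whose entries have the form $[j2^{-k},(j+1)2^{-k}]$, for integers $j$ and a common integer $k\ge0$. Define
$$\mathcal T=\{\text{good dyadic cubes not properly contained in another good dyadic cube}\}.$$
This set is countable, and may contain cubes of every dimension.

**Step 1: almost every terminating trace lies in a member of $\mathcal T$.** Only countably many expressions can be built from the variables and the finitely many primitives and literals of $P$. So, by Assumption 1 and Lemma 4.3, for almost every terminating trace $\boldsymbol s$ all expressions recorded by its run are sharp at $\boldsymbol s$. Fix such an $\boldsymbol s$. Its run is finite, so for small $\boldsymbol t\ni\boldsymbol s$, condition (b) holds for all these expressions simultaneously.

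Throughout the run, replace each literal labelled $e$ by $e^{\mathbb I}(\boldsymbol t)$. Replace the unread part of $\boldsymbol s$ by the corresponding part of $\boldsymbol t$, and the weight by the interval product of the scores so far. We claim that the result is an interval run. Applications, primitives and samples become interval steps by the definition of labels. The other two kinds of step have side conditions:

- For a guard labelled $e$, the interval $e^{\mathbb I}(\boldsymbol t)$ contains $e(\boldsymbol s)$ and decides $[-\infty,0]$. It therefore selects the same branch.
- For a score argument labelled $e$, the interval $e^{\mathbb I}(\boldsymbol t)$ contains $e(\boldsymbol s)\ge0$ and decides $[0,\infty]$. It is therefore nonnegative.

Hence $\boldsymbol t$ is terminating, and its value decides $I$ by (b). Its weight is a product of a fixed finite number of intervals, each of which shrinks to a point by (a). So all small $\boldsymbol t\ni\boldsymbol s$ are good.

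In particular, $\boldsymbol s$ lies in a good dyadic cube. That cube is contained in only finitely many dyadic cubes, and the largest good one among them belongs to $\mathcal T$.

**Step 2: $\mathcal T$ is compatible and exhaustive.** Two dyadic cubes of the same dimension are nested or compatible, and distinct members of $\mathcal T$ are not nested. Suppose that $\boldsymbol t,\boldsymbol t'\in\mathcal T$ have dimensions $m<n$ and are not compatible. Then their entries intersect at each of the first $m$ positions, so some trace in $\boldsymbol t$ is a proper prefix of one in $\boldsymbol t'$. Both traces are terminating by Lemma 3.1, contradicting (1). Thus $\mathcal T$ is compatible.

Step 1 and almost sure termination give $\sum_{\boldsymbol t\in\mathcal T}\operatorname{vol}(\boldsymbol t)\ge1$. By (2), this sum equals $1$ and $\mathcal T$ is exhaustive.

**Step 3: the bounds are within $\epsilon$.** Every good $\boldsymbol t$ satisfies $u_I(\boldsymbol t)\le\ell_I(\boldsymbol t)+\epsilon$. Multiplying by $\operatorname{vol}(\boldsymbol t)$ and summing over $\mathcal T$ gives
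$$\mathsf{upperBd}^{\mathcal T}_P(I)\le\mathsf{lowerBd}^{\mathcal T}_P(I)+\epsilon.$$
By Theorem 4.1, $[\![P]\!](I)$ lies between the two bounds. Both required inequalities follow, even when $[\![P]\!](I)=\infty$. ∎

**Lemma 4.3.** *Under Assumption 2, a single-use expression $e$ in $\alpha_1,\dots,\alpha_n$ is sharp at almost every $\boldsymbol s\in[0,1]^n$.*

*Proof.* Each subexpression of $e$, including $e$ itself, is single-use. For each, choose boxes in $\mathbb R^n$ witnessing its boxwise continuity. For each of the three intervals $J$ in (b), write $e^{-1}(J)$ as the union of countably many boxes and a null set. Discard these three null sets and the boundaries of all the boxes chosen. This removes a null set. Fix a remaining $\boldsymbol s$, and note that it is interior to every chosen box containing it.

All subexpressions are then continuous on a neighbourhood of $\boldsymbol s$. For $\boldsymbol t$ inside this neighbourhood, we show by induction that $d^{\mathbb I}(\boldsymbol t)=d(\boldsymbol t)$ for each subexpression $d$. Variables and constants are immediate. If $d=f(d_1,\dots,d_k)$, then the $d_i$ use disjoint variables, so $(d_1,\dots,d_k)$ maps the box $\boldsymbol t$ onto
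$$d_1(\boldsymbol t)\times\dots\times d_k(\boldsymbol t)=d_1^{\mathbb I}(\boldsymbol t)\times\dots\times d_k^{\mathbb I}(\boldsymbol t).$$
Hence $d^{\mathbb I}(\boldsymbol t)=[\inf d(\boldsymbol t),\sup d(\boldsymbol t)]$. This equals $d(\boldsymbol t)$, because a continuous real function maps a compact box onto a compact interval.

So $e^{\mathbb I}(\boldsymbol t)=e(\boldsymbol t)$ for small $\boldsymbol t\ni\boldsymbol s$, and continuity at $\boldsymbol s$ gives (a). For (b), let $J$ be one of the three intervals. If $e(\boldsymbol s)\notin J$, then $e(\boldsymbol t)$ misses $J$ for small $\boldsymbol t$, by (a) and because $J$ is closed. If $e(\boldsymbol s)\in J$, then $\boldsymbol s$ is interior to a box contained in $e^{-1}(J)$, so $e(\boldsymbol t)\subseteq J$ for small $\boldsymbol t$. ∎

As in [2, Cor. 4.4], finite sets suffice for lower bounds.

**Corollary 4.4.** *For $P$ and $I$ as in Theorem 4.2, there are finite compatible sets $\mathcal T_1,\mathcal T_2,\dots$ with $\mathsf{lowerBd}^{\mathcal T_n}_P(I)\to[\![P]\!](I)$.*

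*Proof.* Let the reals $c_n<[\![P]\!](I)$ tend to $[\![P]\!](I)$. Theorem 4.2 gives a compatible set whose lower bound exceeds $c_n$. Some finite subset $\mathcal T_n$ has the same property. Its lower bound is at most $[\![P]\!](I)$ by Theorem 4.1. ∎

**Remark 4.5.** The two assumptions were used only to make the recorded expressions sharp. Suppose instead that almost every terminating run applies primitives only at points of continuity, never branches on or scores exactly $0$, and does not return an endpoint of $I$. Then (a) holds by induction on the expression. For each recorded $e$, Step 1 needs (b) for just one interval $J$ per use, and this follows from (a) because $e(\boldsymbol s)$ is not an endpoint of $J$. So the same $\mathcal T$ works for these almost surely terminating programs too, even if they reuse samples.

## 5 Related Work

**Interval trace semantics.** Beutner and Ong [1] introduced interval traces to bound termination probabilities from below. Beutner, Ong and Zaiser [2] added weights and upper bounds. Theirs is the closest work, and the only earlier proof of Theorem 4.2 known to us. Zaiser's thesis [14] also treats guaranteed bounds, but we have not been able to compare its text with ours.

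**Symbolic execution.** Mak, Ong, Paquet and Wagner [9] prove that almost surely terminating SPCF programs with suitable primitives have weight and value functions that are differentiable almost everywhere. Their argument contains the idea of discarding null boundaries so that nearby traces follow the same branches, which underlies Step 1. Labelling a concrete run with expressions is familiar from concolic testing [6].

**Interval analysis and dyadic cubes.** The exactness of interval evaluation without repeated variables goes back to Moore [10]. Selecting maximal dyadic cubes is the standard device of the Whitney and Calderón–Zygmund decompositions [12]. Bisecting until an interval test succeeds is the basis of set inversion [8], and Sainudiin and York [11] use interval enclosures on partitions to build envelopes for rejection sampling. Our contribution is to apply this device to whole program runs, in all dimensions at once, where (1) keeps the total volume at one.

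**Other convergence results.** Goubault-Larrecq, Jia and Théron [7] and Di Gianantonio and Edalat [5] relate operational and domain-theoretic semantics for statistical languages whose reals are intervals. Zaiser, Murawski and Ong [13] obtain convergent bounds for discrete programs with loops. Boreale and Collodi [3] obtain bounds by truncating executions. These results concern other semantics and other bounds than those of Section 3.3.

## 6 Conclusion

Completeness of the interval trace semantics follows from a local fact: almost every terminating run can be replayed, as precisely as desired, on a small box around its trace. Maximal dyadic cubes turn this fact into a compatible and exhaustive set of interval traces, and the global error is an average of the local ones. The set is specified by the outputs of the interval semantics alone, with no reference to the program's paths or to the discontinuities of its primitives.
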